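# How Large Is the Irreducible Error of Proximal Learning? Sharp Bounds from the Classification Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal learning estimates an individualized treatment regime (ITR) under unmeasured confounding by weighted classification. Its guarantee contains an irreducible error, the value lost because the regime cannot see the confounder. We ask what the observed data reveal about this error. We show that the classification risk itself, with no Bayes risk subtracted, bounds the regret against an oracle who observes the confounder. Under an outcome confounding bridge, the bound becomes sharp once the weights are replaced by their residuals from a least absolute deviation regression. When both bridges are used, we obtain sharp bounds by duality. Completeness can shorten the identified set further, and we compute that set exactly for Gaussian data. On compact spaces, however, no uniformly valid confidence interval can improve on the bridge bounds, and we construct one that converges to them.

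## 1 Introduction

A treatment rule learned from medical records can use only what was recorded. If an unrecorded variable $U$ drives both treatment and response, the analyst faces a biased comparison of treatments. Even after that bias is removed, the best available rule may fall well short of a rule that could use $U$. The size of this shortfall determines whether it is worth trying to measure $U$.

Proximal causal inference removes the bias by means of two proxies of $U$ (Miao et al., 2018; Cui et al., 2024). Qi, Miao and Zhang (2021), hereafter QMZ, used it to identify optimal ITRs in several classes and to learn them by classification. Their Theorem 5.1 bounds the regret against the global optimal ITR $d^*$, which sees $U$. The first term of that bound is the gap between $d^*$ and the best regime in the class. They call it the irreducible error and leave its size unspecified.

Later work enlarged the class of regimes (Wang et al., 2022; Shen and Cui, 2023) and identified interventional distributions that retain the proxies (Schott, 2026). Better regimes give lower bounds on the value of $d^*$, but no upper bound. The distribution of effects across levels of $U$ is identified under stronger assumptions, such as a third proxy (Deaner, 2022), or finitely many latent classes and an outcome proxy with no effect on the outcome (Mazaheri et al., 2024). QMZ assume neither. The proxy bounds of Ghassami et al. (2023) and Liu and Ghassami (2026) concern average effects and effects given observed variables. Kallus (2023) bounds tail averages of individual effects without using proxies.

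We ask: *under the assumptions of proximal learning, how large can the irreducible error be, given the observed distribution?* To our knowledge this question has not been studied. Our answer has three parts.

First, each of the three classification risks minimized by QMZ bounds the whole regret, irreducible error included. Under the outcome bridge, an explicit change of weights makes the bound sharp. Second, we determine the sharp bounds under both bridges, and the exact identified set under all completeness conditions when the data are Gaussian. Third, we prove that the bridge bounds are precisely the limits of uniformly valid inference under the full set of QMZ's identifying assumptions.

Several ingredients are borrowed. Bounding a value by revealing extra information and subtracting a mean-zero penalty is the information relaxation idea of Rogers (2002) and Brown et al. (2010). Residualized classification weights were used for variance reduction by Zhou et al. (2017). Our duality arguments are in the tradition of Dantzig and Wald (1951) and Ekeland et al. (2010). Our impossibility proof follows the approximation strategy of Bahadur and Savage (1956), which Canay et al. (2013) applied to completeness.

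Section 2 fixes the setting and Section 3 derives the bounds. Section 4 constructs confidence bounds, and Section 5 establishes optimality. Section 6 works through a design of QMZ, and Section 7 discusses limitations. Proofs are collected in the Supplementary Material.

## 2 Proximal Learning and Its Irreducible Error

We observe $O=(L,Z,A,W,Y)\sim P$. Here $L$ denotes covariates, $A\in\{-1,1\}$ is the treatment, and $Z$ and $W$ are the treatment-inducing and outcome-inducing proxies. All variables, including $U$, take values in standard Borel spaces, and the space of $U$ is unrestricted. The potential outcomes lie in a known set $\mathcal Y$, which is either $\mathbb R$ or a compact set with extremes $y_-<y_+$. Potential outcomes and bridge functions are integrable.

Say that $X$ is *complete for* $X'$ if, conditionally on $A=a$ and $L=l$, every integrable $g$ with $E\{g(X')\mid X\}=0$ satisfies $g(X')=0$ almost surely. This is required for both $a$ and almost every $l$. We keep the numbering of QMZ.

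- **Assumption 1.** $Y=Y(A)$.
- **Assumption 2.** $\Pr(A=a\mid U,L)>0$ for both $a$.
- **Assumptions 3 and 4.** $W(a,z)=W$ and $Y(a,z)=Y(a)$.
- **Assumption 5.** $(Z,A)\perp (Y(a),W)\mid (U,L)$ for both $a$.
- **Assumption 6.** (a) $Z$ is complete for $U$. (b) $W$ is complete for $Z$.
- **Assumption 7.** Some $h_0$ satisfies $E\{Y-h_0(W,A,L)\mid Z,A,L\}=0$.
- **Assumption 8.** (a) $W$ is complete for $U$. (b) $Z$ is complete for $W$.
- **Assumption 9.** Some $q_0$ satisfies $E\{\mathbb I(A=a)q_0(Z,a,L)\mid W,L\}=1$ for both $a$.

Identification proceeds through the latent bridge equations

$$E\{Y(a)-h_0(W,a,L)\mid U,L\}=0,\qquad a=\pm1, \tag{1}$$

$$E\{\mathbb I(A=a)q_0(Z,a,L)\mid U,L\}=1,\qquad a=\pm1. \tag{2}$$

Given Assumptions 1–5, Assumptions 6(a) and 7 imply (1) (Miao et al., 2018), and Assumptions 8(a) and 9 imply (2) (Cui et al., 2024). Conversely, (1) and (2) imply Assumptions 7 and 9. Assumptions 8(b) and 6(b) make $h_0$ and $q_0$ unique, and we treat these functions as given along with $P$.

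A *model* is a joint law of all the variables that satisfies Assumptions 1 and 3–5. It is an *outcome-bridge model* if (1) holds, and a *two-bridge model* if (2) also holds. Such latent formulations are used by Kallus et al. (2021) and Wang et al. (2022).

Write $V(d)=E\{Y(d)\}$ for the value of a regime. The classes $\mathcal D_1$, $\mathcal D_2$ and $\mathcal D_3$ consist of regimes based on $(L,Z)$, $(L,W)$ and $L$, respectively. Put

$$\mu_a=E\{Y(a)\mid U,L\},\qquad \tau=\mu_1-\mu_{-1},\qquad \bar\mu=\tfrac12E(\mu_1+\mu_{-1}).$$

The global optimal ITR is $d^*=\operatorname{sign}(\tau)$, and

$$V(d^*)=E\max_a\mu_a=\bar\mu+\tfrac12E|\tau|. \tag{3}$$

The irreducible error of $\mathcal D_k$ is $V(d^*)-\max_{d\in\mathcal D_k}V(d)$. The subtracted term is identified by (1) for $k=1,3$ and by (2) for $k=2$. It therefore remains to find the range of $V(d^*)$. Let $I_1(P)$ and $I_2(P)$ denote this range over the outcome-bridge and two-bridge models with observed law $P$. We assume that these sets are nonempty whenever we refer to them.

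## 3 Bounds on the Irreducible Error

### 3.1 The Classification Risk

Let $S=(L,Z,A)$. Define the bridge contrast, the bridge residual and a family of weights by

$$\Delta=h_0(W,1,L)-h_0(W,-1,L),\qquad \varepsilon=Y-h_0(W,A,L),\qquad \Gamma_\lambda=\Delta+\lambda(S)\varepsilon .$$

For an integrable weight $\Gamma$, the classification risk of $d$ is

$$R(d,\Gamma)=E\big[\,|\Gamma|\,\mathbb I\{d\ne\operatorname{sign}(\Gamma)\}\big].$$

**Theorem 3.1.** *Consider any of the following cases.*

*(a) Equation (1) holds, $d$ is a function of $S$, and $\Gamma=\Gamma_\lambda$.*

*(b) Equation (2) holds, $d\in\mathcal D_2$, and $\Gamma=AYq_0(Z,A,L)$.*

*(c) We have $d\in\mathcal D_3$ and $\Gamma=C_1-C_{-1}$, where*
$$C_a=\mathbb I(A=a)q(Z,a,L)\{Y-h(W,a,L)\}+h(W,a,L),$$
*the functions $h$ and $q$ are bounded, and either $h$ satisfies (1) or $q$ satisfies (2).*

*Then*

$$R(d,\Gamma)=V(d^*)-V(d)+\tfrac12\big(E|\Gamma|-E|\tau|\big)\ \ge\ V(d^*)-V(d). \tag{4}$$

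Case (a) with $\lambda=0$, case (b) and case (c) correspond to outcome, treatment and doubly robust proximal learning. The population hinge losses of these methods dominate the corresponding risks, so they also bound the regret.

The slack in (4) does not depend on $d$. All the weights $\Gamma_\lambda$ thus lead to the same optimal regime, but they give different bounds.

### 3.2 Sharp Bounds via the Outcome Confounding Bridge

Under (1), $\bar\mu=\frac12\sum_aE\,h_0(W,a,L)$ is identified. Define

$$\underline V=\bar\mu+\tfrac12E\big|E(\Delta\mid S)\big|,\qquad \overline V=\bar\mu+\tfrac12E\Big\{\inf_{t\in\mathbb R}E\big(|\Delta+t\varepsilon|\ \big|\ S\big)\Big\}. \tag{5}$$

The inner problem is a least absolute deviation regression of $\Delta$ on $\varepsilon$, without intercept.

**Theorem 3.2.** *(a) Suppose that $\mathcal Y=\mathbb R$ or $y_-\le h_0\le y_+$. Then $I_1(P)=[\underline V,\overline V]$. For every $d\in\mathcal D_1$, the largest regret $V(d^*)-V(d)$ over outcome-bridge models with observed law $P$ equals*

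$$\inf_{\lambda\ \mathrm{bounded}}R(d,\Gamma_\lambda).$$

*(b) For compact $\mathcal Y$ and general $h_0$, let $k_1=y_+-h_0(W,-A,L)$ and $k_2=h_0(W,-A,L)-y_-$. Then $I_1(P)=[\underline V,\overline V]$ after the inner problem in (5) is replaced by*

$$\inf_{t\in\mathbb R^3}E\big(|\Delta+t_0\varepsilon+t_1k_1+t_2k_2|+|t_1|k_1+|t_2|k_2\ \big|\ S\big).$$

The idea is that the oracle divides each stratum of $S$ into two groups according to $U$. Equation (1) forces $\varepsilon$ to have mean zero in both groups. In case (a), every division with this property is produced by some confounder, and the regression in (5) is dual to finding the most profitable division.

The lower endpoint is the value of the super-policy of Wang et al. (2022), which uses the treatment that would naturally have been given. The outcome bridge alone can therefore never establish that observing $U$ would improve on that policy.

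In case (a), the width $\overline V-\underline V$ is the infimum of $R(d,\Gamma_\lambda)$ over all regimes $d(S)$ and all $\lambda$. If $\Pr(\Delta=0)=0$, differentiating at $t=0$ shows that QMZ's weight $\Delta$ is already sharp exactly when $E\{\operatorname{sign}(\Delta)\varepsilon\mid S\}=0$.

The extremal models in the proof do not satisfy Assumption 2. Under an observable overlap condition, imposing that assumption can remove only the endpoints.

**Proposition 3.1.** *Let $K(\cdot\mid w,a,l)$ be a probability kernel on $\mathcal Y$ with mean $h_0(w,a,l)$. Define a law $Q$ by drawing $(L,W)$ from $P$, $A$ from a fair coin, $Z$ from $P(\cdot\mid A,L)$, and $Y$ from $K(\cdot\mid W,A,L)$. If $Q\le CP$ for some constant $C$, every interior point of $I_1(P)$ is attained by an outcome-bridge model satisfying Assumption 2.*

For example, the condition holds when all observed variables have finite ranges, all cells have positive probability, and $y_-\le h_0\le y_+$.

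### 3.3 Sharp Bounds via Both Confounding Bridges

The treatment bridge adds information that need not be accessible by changing the weights.

**Example 1.** Let $W_1,W_2,A$ be independent fair signs, with $W=(W_1,W_2)$ and $Z=W_1\mathbb I(A=1)$. Let $Y=W_1W_2$ if $A=1$, and $Y=W_2$ otherwise. Then $U=W_1$ gives a two-bridge model with
$$h_0(W,1)=W_1W_2,\qquad h_0(W,-1)=0,\qquad q_0=2.$$

In any two-bridge model for this law, (2) gives positivity, and Assumption 5 then forces $W_1$ to be a function of $U$. Equation (1) gives $E(W_2\mid U)=0$. Hence $\tau=0$ and $I_2(P)=\{0\}$, whereas $I_1(P)=[0,\frac12]$.

All three weights of QMZ have the form
$$\Gamma=\Gamma_\lambda+\sum_a g_a(W)\{\mathbb I(A=a)q_0-1\}.$$
Every such weight satisfies $E(W_1W_2\Gamma)=1$, so its slack in (4) is at least $\frac12$.

To obtain sharp bounds, suppose that $\mathcal Y$ and the spaces $\mathcal L,\mathcal W,\mathcal Z$ of $L,W,Z$ are compact metric spaces. A *profile* is a triple $\theta=(l,\alpha,\beta)$, where $\alpha$ is a law of $(Z,A)$ and $\beta$ is a law of $(W,Y(1),Y(-1))$. Let $P_\theta$ be the law of $O$ under $\alpha\otimes\beta$ with $L=l$, and let
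$$v(\theta)=\max_a\int y_a\,d\beta.$$
Call $\theta$ *admissible* if, for both $a$,

$$\int\{y_a-h_0(w,a,l)\}\,d\beta=0,\qquad \int\mathbb I(a'=a)q_0(z,a,l)\,\alpha(dz,da')=1. \tag{6}$$

Let $\Theta_k$ be the set of admissible profiles in which $\alpha$ is supported on at most three points and $\beta$ on at most $k$ points.

**Theorem 3.3.** *If the spaces are compact and $h_0,q_0$ are continuous, then $I_2(P)$ is a compact interval with*

$$\max I_2(P)=\inf\{P\psi:\ P_\theta\psi\ge v(\theta)\text{ for all }\theta\in\Theta_3\},$$

$$\min I_2(P)=\sup\{P\psi:\ P_\theta\psi\le v(\theta)\text{ for all }\theta\in\Theta_4\},$$

*where $\psi$ ranges over continuous functions of $O$ and $P\psi=\int\psi\,dP$. For finite spaces, both endpoints solve linear programs of size polynomial in the numbers of categories.*

No bound on the number of levels of $U$ is needed.

### 3.4 The Identified Set under Completeness

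Completeness transfers every conditional moment restriction from the proxies to $U$, including restrictions other than the bridge equations. For Gaussian data we can determine their full effect.

Omit $L$ and let $\mathcal Y=\mathbb R$. Suppose that both arms have positive probability, that $Z\mid A$ is normal with a common positive variance, and that $h_0(w,a)$ is affine in the scalar $w$. Given $(Z,A)$, let $(W,\varepsilon)$ be bivariate normal with means $m=bZ+c_A$ and $0$, variances $s^2>0$ and $\sigma_A^2>0$, and correlation $\rho_A$. Assume $b\neq0$. With $\xi$ an independent standard normal variable, put

$$G(r)=E\max_a h_0\big(m+s\sqrt{1-r}\,\xi,\ a\big),\qquad r_0=\max(\rho_1^2,\rho_{-1}^2).$$

**Theorem 3.4.** *Over all models with this observed law that satisfy Assumptions 1–9, the range of $V(d^*)$ is exactly $[G(1),G(r_0)]$.*

The confounder is not assumed to be Gaussian or finite dimensional. This distinguishes the result from classical errors-in-variables bounds (Klepper and Leamer, 1984), which it otherwise resembles.

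Here $\underline V=G(1)$, and $\overline V$ is obtained by using $r=\rho_A^2$ inside the expectation defining $G$. Indeed, the absolute mean of a normal variable with fixed mean increases with its variance. When $\Delta$ is nonconstant, completeness thus leaves (5) sharp exactly when $|\rho_1|=|\rho_{-1}|$.

## 4 Confidence Bounds

Let $\mathbb P_n$ be the empirical law of $n$ independent copies of $O$.

### 4.1 A Bound for a Fitted Regime

On separate training data, obtain a bridge estimate $\hat h$ and a regime $\hat d\in\mathcal D_1$ by any method. On the same training data, fit $\hat\lambda$ by minimizing the average of $|\hat\Delta+\lambda(S)\hat\varepsilon|$ over a class bounded by $\Lambda$. Put $\hat\Gamma=\hat\Delta+\hat\lambda(S)\hat\varepsilon$.

**Proposition 4.1.** *If (1) holds and $|\hat\Gamma|\le B$, then with probability at least $1-e^{-x}$,*

$$V(d^*)-V(\hat d)\le \mathbb P_n\big[|\hat\Gamma|\,\mathbb I\{\hat d\ne\operatorname{sign}(\hat\Gamma)\}\big]+B\sqrt{\frac{x}{2n}}+(1+\Lambda)\sum_a\big\|(\hat h-h_0)(W,a,L)\big\|_{L^1(P)} .$$

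Compared with Theorem 5.1 of QMZ, an observable validation risk replaces both the irreducible error and the approximation error. The last term is controlled by the rate that they assume for $\hat h$.

### 4.2 An Interval for the Oracle Value

**Condition A.** The spaces $\mathcal L,\mathcal W,\mathcal Z,\mathcal Y$ are compact metric spaces. The classes $\mathcal H$ and $\mathcal Q$ consist of continuous functions and are compact in the supremum norm.

Closed balls of the Gaussian reproducing kernel Hilbert spaces used by QMZ are such classes.

Let $\mathcal M_1$ contain all models satisfying Assumptions 1–9 with $h_0\in\mathcal H$ and some bounded $q_0$. Let $\mathcal M_2$ contain those for which also $q_0\in\mathcal Q$. These sets describe an analyst who specifies a function class for one bridge or for both.

Let $D$ be the diameter of the sample space and $N(\delta)$ its covering number. For a level $1-\gamma$, set

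$$r_n=\gamma^{-1}\inf_{\delta>0}\big\{2\delta+D\sqrt{N(\delta)/n}\big\},$$

so that $r_n\to0$. Define $\hat I_{1,n}$ as the closed convex hull of the values $V(d^*)$ over all models that satisfy (1) for some $h\in\mathcal H$ and whose observed law is within 1-Wasserstein distance $r_n$ of $\mathbb P_n$. Define $\hat I_{2,n}$ by also requiring (2) for some $q\in\mathcal Q$.

## 5 Theoretical Results

**Theorem 5.1.** *Let Condition A hold, let $j\in\{1,2\}$, and let $P$ be the observed law of a model in $\mathcal M_j$. For every $n$, $\hat I_{j,n}$ contains $I_j(P)$ with probability at least $1-\gamma$. Almost surely, every neighborhood of $I_j(P)$ contains $\hat I_{j,n}$ for all large $n$.*

These intervals ignore the extra restrictions that completeness supplied in Theorem 3.4. We now show that no valid procedure can use those restrictions.

**Condition B.** The spaces $\mathcal W$ and $\mathcal Z$ are uncountable. Given $L=l$, for almost every $l$, the variables $A$ and $W$ are dependent, and in neither arm is $Y$ almost surely a function of $W$.

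**Theorem 5.2.** *In the setting of Theorem 5.1, let $P$ satisfy Condition B.*

*(a) For every $V_0\in I_j(P)$ and $\delta\in(0,1)$, some model in $\mathcal M_j$ has observed law within total variation distance $2\delta$ of $P$ and satisfies $|V(d^*)-V_0|\le2\delta(y_+-y_-)$.*

*(b) Fix $n$. If an interval $[\ell_n,u_n]$ covers $V(d^*)$ with probability at least $1-\gamma$ under every model in $\mathcal M_j$, then*

$$P^n\{u_n\ge\max I_j(P)\}\ge1-\gamma,\qquad P^n\{\ell_n\le\min I_j(P)\}\ge1-\gamma .$$

The models in part (a) satisfy positivity and all four completeness conditions. They keep $h_0$ unchanged, and also $q_0$ when $j=2$. Theorems 5.1 and 5.2 together show that $I_j(P)$ is exactly what uniformly valid inference can establish about $V(d^*)$ under Assumptions 1–9.

## 6 Illustration

Scenario L1 of QMZ can be analyzed by hand. Let $e=W-E(W\mid U,L)$, which has variance $3/4$, and let $\eta$ be their outcome noise, uniform on $[-1,1]$. Their parameter values give

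$$\Delta=\tau+e/4,\qquad \varepsilon=-\{6+\mathbb I(A=1)/4\}\,e+\eta .$$

The choice $\lambda=1/\{24+\mathbb I(A=1)\}$ cancels the proxy noise, leaving $\Gamma_\lambda=\tau+\lambda\eta$.

| Quantity | Variance |
|---|---|
| Effect variation hidden from $S$, namely $\tau-E(\tau\mid S)$ | $3/256$ |
| Noise in the original weight, $\Delta-\tau$ | $3/64$ |
| Noise in the new weight, $\Gamma_\lambda-\tau$ | at most $1/1728$ |

The slack in (4) is caused entirely by this noise. For $\Delta$, its variance is four times that of the hidden variation. For $\Gamma_\lambda$, it is below five percent of it.

## 7 Discussions

The irreducible error is generally not point identified, but it can be bounded sharply from observed data. In practice, one additional convex regression turns the output of outcome proximal learning into an upper bound on the benefit of measuring the confounder.

Three limitations remain. We determined the pointwise identified set under Assumptions 1–9 only for Gaussian data. The intervals of Section 4.2 establish what is attainable, but we make no claim about their convergence rate or their computational cost on infinite spaces. Finally, Theorem 5.2 uses the fact that Assumptions 1–9 impose no smoothness on the proxy distributions. A quantitative version of completeness might permit shorter intervals.

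## Supplementary Material: Technical Proofs

We use the following minimax theorem (Fan, 1953). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal T$ be convex. If a real function $F(x,t)$ is concave and continuous in $x$ and convex in $t$, then $\max_x\inf_tF=\inf_t\max_xF$.

Models with common bridges can be mixed by including the mixture label in $U$. This mixes their observed laws and their values $V(d^*)$, and it preserves Assumption 2. In particular, $I_1(P)$ and $I_2(P)$ are intervals.

### Proof of Theorem 3.1

Let $X$ be $S$, $(L,W)$ or $L$ in the three cases. We claim that

$$E(\Gamma\mid U,X)=E\{Y(1)-Y(-1)\mid U,X\}. \tag{7}$$

In case (a), Assumption 5 and (1) give

$$E(\Delta\mid U,S)=\tau,\qquad E(\varepsilon\mid U,S)=0, \tag{8}$$

and the right side of (7) equals $\tau$. In case (b), Assumption 5 and (2) give
$$E\{\mathbb I(A=a)q_0Y(a)\mid U,L,W\}=E\{Y(a)\mid U,L,W\}.$$
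In case (c),

$$E(C_a\mid U,L)-\mu_a=\big[E\{\mathbb I(A=a)q\mid U,L\}-1\big]\big[\mu_a-E\{h(W,a,L)\mid U,L\}\big]=0 .$$

This proves (7). It follows that $V(d)=\bar\mu+\frac12E(d\Gamma)$ and $E(\Gamma\mid U,L)=\tau$. Since $R(d,\Gamma)=\frac12E(|\Gamma|-d\Gamma)$, equation (3) gives the identity in (4). Jensen's inequality gives $E|\Gamma|\ge E|\tau|$. ∎

### Proof of Theorem 3.2

If $\mathcal Y=\mathbb R$, omit every term involving $k_1$ or $k_2$. Call a function $\pi(O)\in[-1,1]$ *feasible* if

$$E(\pi\varepsilon\mid S)=0,\qquad |E(\pi k_i\mid S)|\le E(k_i\mid S),\quad i=1,2 .$$

**Step 1: every model gives a feasible function.** In an outcome-bridge model,
$$E(k_1\mid U,S)=y_+-\mu_{-A}\ge0,\qquad E(k_2\mid U,S)=\mu_{-A}-y_-\ge0.$$
Together with (8), this shows that $\pi=E\{\operatorname{sign}(\tau)\mid O\}$ is feasible and that $E(\pi\Delta)=E|\tau|$. It also shows that $E(k_i\mid S)\ge0$, so $\pi=0$ is feasible. By (8), $E|\tau|\ge E|E(\Delta\mid S)|$, and hence $V(d^*)\ge\underline V$.

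**Step 2: every feasible function gives a model.** Draw $O\sim P$, and then draw $T\in\{-1,1\}$ with $\Pr(T=t\mid O)=(1+t\pi)/2$. Feasibility and $E(\varepsilon\mid S)=0$ give

$$E(\varepsilon\mid S,T)=0,\qquad E(k_i\mid S,T)\ge0 .$$

Let $U=(Z,A,T)$, $Y(A)=Y$ and $\bar h=E\{h_0(W,-A,L)\mid S,T\}$. If $\mathcal Y=\mathbb R$, set $Y(-A)=\bar h$. Otherwise $\bar h\in[y_-,y_+]$, and we draw $Y(-A)$ from $\{y_-,y_+\}$ with conditional mean $\bar h$.

Assumption 5 holds because $(Z,A)$ is a function of $U$. Assumptions 3 and 4 hold by defining $W(a,z)=W$ and $Y(a,z)=Y(a)$, as we do in all later constructions. Equation (1) holds for $a=A$ and for $a=-A$.

In this model $\tau=E(\Delta\mid S,T)$, so
$$E|\tau|\ge E(T\Delta)=E(\pi\Delta).$$
The choice $\pi=0$ gives $\tau=E(\Delta\mid S)$ and attains $\underline V$.

**Step 3: duality.** By Steps 1 and 2, the supremum of $E|\tau|$ equals the supremum of $E(\pi\Delta)$ over feasible $\pi$. For bounded functions $\lambda_0,\lambda_1,\lambda_2$ of $S$, put

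$$F(\pi,\lambda)=E\big\{\pi(\Delta+\lambda_0\varepsilon+\lambda_1k_1+\lambda_2k_2)+|\lambda_1|k_1+|\lambda_2|k_2\big\}.$$

This is affine and weak-* continuous on the unit ball of $L^\infty(P)$. It is convex in $\lambda$ because $E(k_i\mid S)\ge0$. Its infimum over $\lambda$ is $E(\pi\Delta)$ if $\pi$ is feasible, and $-\infty$ otherwise. By the minimax theorem, the supremum is attained and equals

$$\inf_\lambda E\big\{|\Delta+\lambda_0\varepsilon+\lambda_1k_1+\lambda_2k_2|+|\lambda_1|k_1+|\lambda_2|k_2\big\}.$$

The infimum can be taken separately for each value of $S$. To see this, enumerate the rational vectors starting with zero, and let $\lambda(S)$ be the best of the first $J$ vectors. The conditional objective is continuous and nonnegative, and its value at zero is integrable. Dominated convergence applies as $J\to\infty$.

This proves (b) and the case $\mathcal Y=\mathbb R$. If $k_1,k_2\ge0$, the triangle inequality shows that $\lambda_1=\lambda_2=0$ is optimal, which gives (5). Subtracting $V(d)=\bar\mu+\frac12E(d\Gamma_\lambda)$ gives the formula for the largest regret. ∎

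### Proof of Proposition 3.1

Fix $\delta\in(0,1)$. Suppose that a law $P_i$ satisfies Assumption 7 with $h_0$, has the same $(L,W)$ marginal as $P$, and obeys $P_i\ge2^{-i}P$. Start with $P_0=P$.

Apply Step 2 above to $P_i$, now drawing $Y(-A)$ from $K(\cdot\mid W,-A,L)$. Use any feasible $\pi$ when $i=0$, and use $\pi=0$ afterwards. Independently with probability $t_i\in(0,\frac12]$, replace $(Z,A)$ by $(Z',-A)$, where $Z'\sim P(\cdot\mid -A,L)$. Leave $U$, $W$ and the potential outcomes unchanged.

The result is an outcome-bridge model satisfying Assumption 2. Its observed law $P_i'$ obeys

$$P_i'\le P_i+2t_iQ\le(1+2^{i+1}Ct_i)P_i .$$

Choose $t_i$ so that $2^{i+1}Ct_i\le\delta/2$. Then $P_{i+1}=\{P_i-(1-\delta)P_i'\}/\delta$ is a probability law with $P_{i+1}\ge P_i/2$. It inherits the other two properties by linearity. Induction yields

$$P=\sum_{i\ge0}(1-\delta)\delta^iP_i' .$$

The corresponding mixture model has observed law $P$ and satisfies Assumption 2. Its potential outcomes are integrable, with absolute means at most $2E_P|Y|+2E_Q|Y|$.

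Each component has $0\le E|\tau|\le E|\Delta|$. The value of $E|\tau|$ in the mixture is therefore within $\delta E|\Delta|$ of that in the first component. Both endpoints can thus be approached, and further mixing gives every interior point. ∎

### Proof of Theorem 3.3

The set of all profiles is compact and metrizable under weak convergence. The maps $v$ and $\theta\mapsto P_\theta\psi$ are continuous.

Every model yields a random profile, consisting of $L$ and the conditional laws given $(U,L)$. Its distribution $\Pi$ satisfies

$$P=\int P_\theta\,d\Pi,\qquad V(d^*)=\int v\,d\Pi . \tag{9}$$

The first identity uses Assumption 5 separately for each $a$. Conversely, any $\Pi$ defines a model with $U=\theta$. Two-bridge models correspond to laws $\Pi$ on the closed set $\Theta$ of admissible profiles. Hence $I_2(P)$ is compact.

Apply the minimax theorem to $P\psi+\int\{v(\theta)-P_\theta\psi\}\,d\Pi$. This gives

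$$\max I_2(P)=\inf_\psi\Big[P\psi+\max_{\theta\in\Theta}\{v(\theta)-P_\theta\psi\}\Big].$$

Adding a constant to $\psi$ yields the stated formula with $\Theta$ in place of $\Theta_3$. The same argument for $-v$ gives the lower endpoint with $\Theta$ in place of $\Theta_4$.

An extreme point of a set of probability laws defined by $k$ moment constraints has at most $k+1$ support points (see Winkler, 1988). Otherwise it charges $k+2$ disjoint sets, whose masses can be perturbed in two opposite directions while preserving all the moments and the total mass.

For fixed $l$, equation (6) puts two constraints on each of $\alpha$ and $\beta$. The function $v(\theta)-P_\theta\psi$ is affine in $\alpha$ and convex in $\beta$. Its maximum is therefore attained at a pair of extreme points, which lies in $\Theta_3$.

For the lower endpoint, split the set of $\beta$ into two closed parts according to the sign of $\int(y_1-y_{-1})\,d\beta$. On each part, $P_\theta\psi-v(\theta)$ is affine in $\beta$ and there are three constraints. This gives $\Theta_4$.

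For finite spaces, an extreme point is determined by its support and its active constraints. There are thus polynomially many inequalities to impose. ∎

### Proof of Theorem 3.4

By Jensen's inequality, $G$ is nonincreasing, and it is clearly continuous. The lower bound $G(1)=\underline V$ follows from Theorem 3.2.

**Upper bound.** Take any model satisfying Assumptions 1–9. Fix $a$ and put $\varepsilon_a=Y(a)-h_0(W,a)$. For real $x,t$, define the bounded variable

$$D_{x,t}=e^{ixW+it\varepsilon_a}-e^{-t^2\sigma_a^2/2-xt\rho_as\sigma_a}\,e^{ixW}.$$

Normality gives $E(D_{x,t}\mid Z,A=a)=0$. Assumptions 5, 6(a) and 2 then give $E(D_{x,t}\mid U)=0$. By Assumption 5, $E(D_{x,t}\mid Z,A)=0$ in both arms.

Since $W\mid Z,A\sim N(m,s^2)$, this determines the conditional characteristic function of $(W,\varepsilon_a)$, first at rational arguments and then by continuity. In both arms, the pair is normal with means $(m,0)$, variances $(s^2,\sigma_a^2)$ and correlation $\rho_a$.

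Therefore $X=W-\rho_as\varepsilon_a/\sigma_a$ has conditional law $N\{m,s^2(1-\rho_a^2)\}$ given $(Z,A)$. By (1), $E(X\mid U)=E(W\mid U)$. Because $h_0$ is affine, $\mu_{a'}=E\{h_0(X,a')\mid U\}$ for both $a'$. Jensen's inequality gives $V(d^*)\le G(\rho_a^2)$. This holds for each $a$, so $V(d^*)\le G(r_0)$.

**Attainment.** For $r\in[r_0,1]$, put $b_a=\rho_a/\sqrt r$, with $0/0=0$. Draw $(Z,A)$ from $P$, draw independent standard normal variables $\xi_1,\xi_2,\xi_3$, and set

$$U=m+s\sqrt{1-r}\,\xi_1,\qquad W=U+s\sqrt r\,\xi_2,$$

$$Y(a)=h_0(W,a)+\sigma_a\big(b_a\xi_2+\sqrt{1-b_a^2}\,\xi_3\big).$$

This model has observed law $P$, satisfies Assumptions 1–5 and 7, and has $V(d^*)=G(r)$.

Each conditional law in Assumptions 6 and 8 is a possibly degenerate normal law, with constant variance and a mean that is a nonconstant affine function of the conditioning variable. Such families are complete.

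Finally, $W\mid A$ is normal with a common variance, so $1/\Pr(A=a\mid W)-1$ is the exponential of an affine function of $W$. Since $Z\mid W,A$ is normal with nonzero slope, Assumption 9 has a solution $q_0(z,a)=1+\exp(t_a+t_a'z)$. ∎

### Proof of Proposition 4.1

Condition on the training data. Theorem 3.1 bounds the regret by $R(\hat d,\Gamma_{\hat\lambda})$. The loss $\max(-\hat d\,\Gamma,0)$ is 1-Lipschitz in $\Gamma$, and
$$|\hat\Gamma-\Gamma_{\hat\lambda}|\le(1+\Lambda)\sum_a|(\hat h-h_0)(W,a,L)|.$$
Hoeffding's inequality for the loss with weight $\hat\Gamma$, which lies in $[0,B]$, completes the proof. ∎

### Proof of Theorem 5.1

Rounding to a $\delta$-net moves each of $P$ and $\mathbb P_n$ by at most $\delta$ in Wasserstein distance. The expected total variation distance between the rounded laws is at most $\sqrt{N(\delta)/n}$. Thus the expected Wasserstein distance between $\mathbb P_n$ and $P$ is at most $\gamma r_n$. Markov's inequality gives coverage.

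Work on the almost sure event that $\mathbb P_n\to P$ weakly. Along any subsequence, choose models allowed in the definition of $\hat I_{j,n}$. Represent them as in (9) by laws $\Pi_n$, with bridges $h_n$ and, if $j=2$, $q_n$. Pass to a further subsequence along which $\Pi_n\to\Pi$ weakly and the bridges converge uniformly to $h$ and $q$. Since $r_n\to0$, the model $\Pi$ has observed law $P$.

The absolute violations of (6) are jointly continuous in the profile and the bridges. The relevant ones have integral zero under $\Pi_n$, and hence under $\Pi$. So $\Pi$ satisfies (1) with $h$ and, if $j=2$, satisfies (2) with $q$.

These functions therefore solve the observed bridge equations under $P$. Assumptions 2, 6(b) and 8(b) for the true model show that they agree almost surely with $h_0$ and $q_0$. Hence $\lim\int v\,d\Pi_n\in I_j(P)$. As $I_j(P)$ is a compact interval, the conclusion follows. ∎

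### Proof of Theorem 5.2

Let $M_0\in\mathcal M_j$ have observed law $P$. Let $M$ be an outcome-bridge model if $j=1$, or a two-bridge model if $j=2$, with observed law $P$ and oracle value $V_0$. Write $(l,\alpha_{u,l},\beta_{u,l})$ for the profiles of $M$. We modify $M$ so that each proxy occasionally reveals $U$, and then mix it with $M_0$.

**Step 1: preserving moment equations.** Let $f$ be a bounded vector function and $\nu$ a law with $\nu f=0$ and nonsingular $\Sigma=\nu(ff^\top)$. For any law $\kappa$, define

$$\mathcal C(\kappa;\nu,f)=t\kappa+\big\{1-t-t(\kappa f)^\top\Sigma^{-1}f\big\}\nu,\qquad t=\big(1+\|\Sigma^{-1}\|\sup|f|^2\big)^{-1}.$$

The expression in braces is nonnegative. Direct integration shows that $\mathcal C$ has total mass one and gives $f$ mean zero. It is the sum of a positive multiple of $\kappa$ and a measure absolutely continuous with respect to $\nu$. The formula is measurable in any parameters.

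**Step 2: proxies that reveal $U$.** Choose Borel injections $\zeta$ and $\omega$ of the latent space of $M$ into $\mathcal Z$ and $\mathcal W$, with $P$-null ranges $N_Z$ and $N_W$. These exist because an uncountable standard Borel space is isomorphic to $[0,1]^2$, in which all but countably many vertical segments are null.

For the outcome proxy, take $f=\{y_a-h_0(w,a,l)\}_{a=\pm1}$. Let $\nu_l$ couple the laws of $(W,Y(1))$ and $(W,Y(-1))$ given $L=l$ in $M_0$, with the outcomes conditionally independent given $W$. Then $\nu_lf=0$. The matrix $\Sigma$ dominates the diagonal matrix with entries $E_{\nu_l}\operatorname{Var}\{Y(a)\mid W\}$, which are positive by Condition B. Put

$$\tilde\beta_{u,l}=\mathcal C\big(\text{point mass at }(\omega(u),y_-,y_-);\ \nu_l,\ f\big).$$

For the treatment proxy, let $\kappa_u$ give mass $\frac12$ to each of $(\zeta(u),\pm1)$. If $j=1$, put $\tilde\alpha_{u,l}=\kappa_u$. If $j=2$, put

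$$\tilde\alpha_{u,l}=\mathcal C\big(\kappa_u;\ P_{Z,A\mid L=l},\ f'\big),\qquad f'=\{\mathbb I(A=a)q_0(Z,a,l)-1\}_{a=\pm1}.$$

The required matrix is again nonsingular. If $c^\top f'=0$ almost surely with $c\ne0$, then $c_aq_0(Z,a,l)=c_1+c_{-1}$ in arm $a$. Neither coefficient can vanish, so $q_0$ is constant in each arm. Assumption 9 would then make $A$ independent of $W$ given $L=l$, contrary to Condition B.

**Step 3: the approximating model.** Draw $L$ from $P$, and independently draw a label $J\in\{0,1\}$ with $\Pr(J=0)=\delta$. If $J=0$, draw all remaining variables from $M_0$ given $L$. If $J=1$, draw $U$ from $M$ given $L$, and then draw independently

$$(Z,A)\sim(1-\delta)\alpha_{U,L}+\delta\tilde\alpha_{U,L},\qquad (W,Y(1),Y(-1))\sim(1-\delta)\beta_{U,L}+\delta\tilde\beta_{U,L}.$$

The new confounder is $U'=(J,U)$. Assumptions 1–5 hold, and so does (1) with the same $h_0$. If $j=2$, equation (2) holds with the same $q_0$. If $j=1$, it holds with the bounded function $q$ that equals $q_0$ outside $N_Z$ and satisfies

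$$q(\zeta(u),a,l)=\frac2\delta\Big\{1-(1-\delta)\int\mathbb I(a'=a)q_0(z,a,l)\,\alpha_{u,l}(dz,da')\Big\}.$$

Here we used $\alpha_{U,L}(Z\in N_Z)=0$ almost surely. Assumptions 7 and 9 follow.

The new observed law $P_\delta$ is at least $(1-\delta)^2P$, so it is within total variation distance $2\delta$ of $P$. On $\{J=1\}$, each $\mu_a$ moves by at most $\delta(y_+-y_-)$. The event $\{J=0\}$ has probability $\delta$. This gives the stated bound on $|V(d^*)-V_0|$.

**Step 4: completeness.** Condition throughout on $A=a$ and $L=l$, with $l$ outside a null set.

Suppose that $E\{g(U')\mid Z\}=0$. On $\{Z\in N_Z\}$ we have $U'=(1,\zeta^{-1}(Z))$ almost surely, so $g(U')=0$ there. This event has positive probability given $U'=(1,u)$. Hence $g(1,u)=0$ for almost every $u$. The equation now involves only the component $M_0$, whose Assumption 6(a) gives $g(0,\cdot)=0$. This proves Assumption 6(a). The same argument with $N_W$ proves Assumption 8(a).

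Next suppose that $E\{g(Z)\mid W\}=0$, and put $g_1(U')=E\{g(Z)\mid U'\}$. Assumption 5 gives $E\{g_1(U')\mid W\}=0$, so $g_1=0$ by Assumption 8(a). On the component $M_0$, this implies $E_P\{g(Z)\mid W\}=0$. Assumption 6(b) for $M_0$ then gives $g(Z)=0$ almost surely under $P$.

Since $M$ also has observed law $P$, the function $g$ vanishes almost everywhere under $\alpha_{u,l}$ in arm $a$, for almost every $u$. It also vanishes under the absolutely continuous part of $\tilde\alpha_{u,l}$. Thus $g_1(1,u)$ is a positive multiple of $g(\zeta(u))$, and so $g(\zeta(u))=0$ for almost every $u$. Therefore $g(Z)=0$ almost surely in the new model, which is Assumption 6(b).

Interchanging the proxies proves Assumption 8(b). For this, note that $P_{W\mid A=a,L=l}$ and $P_{W\mid L=l}$ have the same null sets, by Assumptions 2 and 5 for $M_0$. This completes part (a).

**Step 5: confidence intervals.** Take $V_0=\max I_j(P)$ and $\eta>0$. For all small $\delta$, coverage under the approximating model gives

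$$P^n(u_n\ge V_0-\eta)\ \ge\ P_\delta^n(u_n\ge V_0-\eta)-2n\delta\ \ge\ 1-\gamma-2n\delta .$$

Let $\delta\downarrow0$ and then $\eta\downarrow0$. The argument for the lower endpoint is symmetric. ∎
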